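\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\DA}{\mathrm{DA}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\head}{\operatorname{head}}
\newcommand{\Vis}{\operatorname{Vis}}
\newcommand{\C}{\mathcal{C}}

\title{A Parameterized Dichotomy for Defending Monotone Classes of Active Directory Style Attack Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Active Directory attack graph records how an intruder can move from an ordinary account to the Domain Admin. In the game of Guo, Li, Neumann, Neumann and Nguyen, a defender blocks at most $b$ edges, and an attacker then follows a shortest path from a random entry node. They proved that optimal blocking is $W[1]$-hard with respect to $b$, even when the maximum attack path length $l$ is constant.

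We extend this theorem to a dichotomy for every monotone class of directed attack graphs, that is, every class closed under taking subgraphs and unmarking entry nodes and blockable edges. If the class contains all blow-ups of some finite pattern that we call a link, then the problem is $W[1]$-hard within the class, for a constant $l$. On every other monotone class, one deterministic algorithm finds an optimal defence in time $g(b,l,\varepsilon)(n^{1+\varepsilon}+m)$ for every $\varepsilon>0$, where $g$ depends on the class. It allows cycles and any number of entry nodes.

The algorithm works for every nonincreasing success function. The hardness holds when the defender maximizes the number of entry nodes cut off, and also when the success probability per hop is part of the input. It holds for every fixed positive success function if the class is also closed under subdividing unblockable edges, or if it restricts only the underlying undirected graph. In the latter case the dividing line is nowhere denseness.
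\end{abstract}

\section{Introduction}

In a network managed by Active Directory, control of one account or computer often gives control of another. These relations form a directed attack graph. An intruder who compromises an entry node looks for a short path to the Domain Admin ($\DA$). An administrator can remove some edges in advance, but each removal has a cost, and some edges cannot be removed at all.

Guo et al.~\cite{Guo22} modelled this as a Stackelberg game. The defender blocks a few edges, nature draws an entry node, and the attacker takes a shortest remaining path. We write $n$ and $m$ for the numbers of nodes and edges, and we keep their names for the other parameters.

\begin{center}\footnotesize
\begin{tabular}{|l|l|}
\hline
$b$ & budget\\ \hline
$l$ & maximum attack path length\\ \hline
$s$ & number of entry nodes\\ \hline
$w$ & width of the tree decomposition built in \cite{Guo22}\\ \hline
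$h$ & number of feedback edges\\ \hline
\end{tabular}
\end{center}

Their Theorem~1 says that the problem is $W[1]$-hard with respect to $b$ for constant $l$. They also gave three fixed-parameter algorithms, which need a small $s$, $w$ and $h$, respectively. There is a wide gap between these results. The hardness theorem is about one family of graphs, and an organisation's attack graph need not resemble that family. The same graph may still have large $s$, $w$ and $h$. Which restrictions on the attack graph remove the hardness?

We answer this question for all \emph{monotone} restrictions. These are the ones that remain true when we delete nodes or edges, turn entry nodes into ordinary nodes, or make edges unblockable. The answer is stated in terms of \emph{links}. A link is a chain of blockable edges in which each two consecutive edges jointly cut off one entry node. Its \emph{blow-up} joins $q$ copies of the first edge to $q$ copies of the last edge by $q^2$ such chains. We prove that the blow-ups of any one link are hard, and that links account for all hard classes: a monotone class without arbitrarily large blow-ups of any link admits an almost linear time algorithm for fixed $b$ and $l$.

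\begin{center}\footnotesize
\begin{tabular}{|l|l|l|}
\hline
All attack graphs & $W[1]$-hard in $b$, constant $l$ & \cite{Guo22}\\ \hline
Few entry nodes & $O\big(l^b\binom{b+s-1}{b}n\big)$ & \cite{Guo22}\\ \hline
Acyclic, small width & $O((l+2)^{w+1}b^2n)$ & \cite{Guo22}\\ \hline
Few feedback edges & $O(3^h(h^2+hl+bn))$ & \cite{Guo22}\\ \hline\hline
Any monotone class with all blow-ups of a link & $W[1]$-hard in $b$, constant $l$ & Theorem~\ref{thm:main}(a)\\ \hline
Any other monotone class & $g(b,l,\varepsilon)(n^{1+\varepsilon}+m)$ & Theorem~\ref{thm:main}(b)\\ \hline
\end{tabular}
\end{center}

The bounds from \cite{Guo22} treat $m$ as $O(n)$. Our algorithm accepts every nonincreasing success function. Our hardness result applies when the goal is to cut off as many entry nodes as possible, or when the success probability per hop is an input. Corollary~\ref{cor:fixed} extends it to each fixed positive success function, such as the function $0.95^x$ of \cite{Guo22}, for two broad kinds of classes. Our dependence on $b$ and $l$ is far worse than that of the three earlier algorithms, so our result is a classification and we report no experiments.

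{\em In short, we extend the hardness theorem of \cite{Guo22} to every monotone class that contains all blow-ups of a link, and we give a fixed-parameter algorithm for all remaining monotone classes.}

\section{Related Works}

The closest work is \cite{Guo22}. Its reduction from Clique turns vertices into blockable edges and edges into entry nodes. Links generalize that gadget. Guo et al.~\cite{Guo23} later considered an attacker who chooses the entry node. For that model they proved NP-hardness for constant $l$, and gave a tree decomposition algorithm that allows cycles. With one entry node, the problem is that of finding the most vital edges; see Bazgan et al.~\cite{Bazgan}. Golovach and Thilikos~\cite{GT} solved the corresponding cut problem for small $b$ and $l$ by branching on a short path. Our pruning step applies their branching level by level, in the manner of Monien's representative families~\cite{Monien}.

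Our dichotomy is modelled on the one for first-order model checking. On undirected classes closed under subgraphs, that problem is tractable on the nowhere dense classes of Ne\v{s}et\v{r}il and Ossona de Mendez~\cite{Sparsity} and hard on the others~\cite{GKS,DKT}. Tractability was recently extended to monadically dependent classes~\cite{DMT}. Our objective also involves counting. Dreier and Rossmanith~\cite{DR} optimize first-order counting terms on classes of bounded expansion, and this covers the task of cutting off the most entry nodes on such classes. Dreier, Mock and Rossmanith~\cite{DMR} handle nowhere dense classes when the counted formula is quantifier-free. These theorems do not give our classification. Edge directions matter here, and some of our tractable classes contain an orientation of the $1$-subdivision of every graph. Such classes are neither nowhere dense nor monadically dependent.

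Kreutzer and Tazari~\cite{KT} defined a directed notion of sparseness by excluding \emph{crowns}, in which every pair of sinks has its own common in-neighbour. The hard graphs of \cite{Guo22} are built from subgraphs of crowns, and blow-ups of links play a similar role in our setting.

We use three further known techniques: random separation~\cite{CCC}, low tree-depth colourings~\cite{Sparsity}, and Rado's canonical form of the product Ramsey theorem~\cite{Rado}. The new ingredients are the notion of a visible edge in Section~\ref{sec:alg} and the extraction of a link in Proposition~\ref{prop:structure}.

\section{Model Description}

An \emph{attack graph} $G$ is a directed graph without loops or parallel edges, together with a destination $\DA$, a set $S$ of $s$ entry nodes, and a set $E_b$ of blockable edges. Cycles are allowed. An edge $e$ goes from $\tail(e)$ to $\head(e)$.

An instance consists of an attack graph with $s\ge1$, integers $b,l\ge1$, and a nonincreasing \emph{success function} $f\ge0$ with $f(\infty)=0$. For an edge set $B$, let $d_B(v)$ be the distance from $v$ to $\DA$ in $G-B$ if this distance is at most $l$, and let $d_B(v)=\infty$ otherwise. A set $B\subseteq E_b$ is \emph{feasible} if $|B|\le b$. The defender seeks a feasible set that minimizes
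\[
\Phi(B)=\frac1s\sum_{v\in S}f(d_B(v)).
\]
When $l$ bounds the length of the attack paths, this is the objective of \cite{Guo22}. Our hard instances have no path with more than $l$ edges, so the truncation at $l$ plays no part in them. Arithmetic on values of $f$ is counted at unit cost.

We call $f$ \emph{positive} if $f(x)>0$ for all finite $x$. The \emph{cut objective} is the case $f(x)=1$ for all finite $x$. It asks the defender to cut off as many entry nodes as possible, and it is one of the special cases named in \cite{Guo22}.

We say that $G$ \emph{contains} $G'$ if a copy of $G'$ can be obtained from $G$ by deleting edges, deleting nodes other than $\DA$, and shrinking the sets $S$ and $E_b$. A class is \emph{monotone} if it includes every attack graph contained in one of its members.

The \emph{$r$-subdivision} of an undirected graph replaces each edge by a path with exactly $r$ inner vertices. A class of undirected graphs is \emph{nowhere dense} if for every $r\ge0$ there is a $t$ such that no member has the $r$-subdivision of $K_t$ as a subgraph. By Ramsey's theorem, allowing at most $r$ inner vertices gives the same notion. Planar graphs, graphs of bounded degree and graphs of bounded tree width are examples~\cite{Sparsity}.

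\section{$W[1]$ Hardness and the Dichotomy}

Suppose that an entry node has two routes to $\DA$, each with one blockable edge of its own. The defender cuts it off only by blocking both edges. A link is a chain of such dependencies.

\begin{definition}\label{def:link}
A \emph{link of length $p\ge1$} is an acyclic attack graph $T$ with $p+1$ blockable edges $y_0,\dots,y_p$, with $p$ entry nodes $u_1,\dots,u_p$, and with a partition of its nodes into parts $Z,L,R,M$, such that the following hold.
\begin{enumerate}
\item[(L1)] Each $u_t$ has exactly two paths to $\DA$. The only blockable edge on one is $y_{t-1}$, and the only blockable edge on the other is $y_t$. The graph $T$ is the union of these $2p$ paths.
\item[(L2)] $\DA\in Z$, no edge leaves $Z\cup L$, and no edge leaves $Z\cup R$.
\item[(L3)] $\tail(y_0)\in L$ and $\tail(y_p)\in R$. The entry nodes and the tails of $y_1,\dots,y_{p-1}$ lie in $M$.
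\end{enumerate}
The link is \emph{balanced} if its $2p$ paths have equal length.
\end{definition}

Let $X$ be a bipartite graph with sides $I$ and $J$. The attack graph $T[X]$ has one copy of $Z$, one copy of $L$ for each $i\in I$, one copy of $R$ for each $j\in J$, and one copy of $M$ for each edge $ij$ of $X$. For each edge $\alpha\to\beta$ of $T$, every copy of $\alpha$ has an edge to the copy of $\beta$ with matching indices. This copy is unique by (L2). Copies of entry nodes are entry nodes, and copies of blockable edges are blockable. The \emph{blow-up} $T[q]$ is $T[K_{q,q}]$. A monotone class $\C$ is \emph{link-free} if for every link $T$ there is a $q$ with $T[q]\notin\C$.

As an example, let $T_p$ have the blockable edges $a_t\to\DA$ for $0\le t\le p$, and the unblockable edges $u_t\to a_{t-1}$ and $u_t\to a_t$ for $1\le t\le p$. Put $Z=\{\DA\}$, $L=\{a_0\}$ and $R=\{a_p\}$. This is a balanced link. The gadget of \cite{Guo22} is $T_1$ with one extra edge after each blockable edge.

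\begin{theorem}\label{thm:main}
Let $\C$ be a monotone class of attack graphs.
\begin{enumerate}
\item[(a)] If $\C$ is not link-free, then there is a constant $l$ for which the problem on $\C$ is $W[1]$-hard with respect to $b$. This holds for the cut objective, and for $f(x)=\rho^x$ with $\rho\in(0,1)$ given in the input. It holds even on acyclic members of $\C$ in which every entry node has exactly two paths to $\DA$.
\item[(b)] If $\C$ is link-free, then there is a function $g$ such that the deterministic algorithm {\sc LinkFPT} finds an optimal defence on $\C$, for every success function, in time $g(b,l,\varepsilon)(n^{1+\varepsilon}+m)$ for every $\varepsilon>0$.
\end{enumerate}
\end{theorem}

The algorithm does not depend on $\C$, but $g$ does. Since $\C$ is arbitrary, we do not claim that $g$ is computable; compare \cite[Remark~3.2]{GKS}. Part~(b) follows from Propositions~\ref{prop:correct} and~\ref{prop:time} in the next section. Part~(a) follows from the next proposition. The propositions and the corollary are proved in the appendix.

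\begin{proposition}\label{prop:hard}
Fix a link $T$, and let $l$ be its number of nodes. The graphs $T[X]$ are acyclic, and each of their entry nodes has exactly two paths to $\DA$. On these graphs, the problem is $W[1]$-hard with respect to $b$ for both objectives in Theorem~\ref{thm:main}(a). If $T$ is balanced, the same holds for every fixed positive $f$.
\end{proposition}

The proof uses the \emph{gate graph} of $T[X]$. Its vertices are the blockable edges, and each entry node gives an edge joining the two blockable edges on its paths. The gate graph is the $(p-1)$-subdivision of $X$, and the defender is looking for a densest subgraph on $b$ vertices in it.

In many classes we can make the link balanced. The dichotomy then holds for each positive success function separately.

\begin{corollary}\label{cor:fixed}
Fix a positive success function $f$, for example $f(x)=0.95^x$.
\begin{enumerate}
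\item[(a)] Let $\C$ be monotone and closed under subdividing unblockable edges. If $\C$ is not link-free, then the hardness in Theorem~\ref{thm:main}(a) holds for $f$.
\item[(b)] Let $\mathcal U$ be a class of undirected graphs closed under subgraphs, and let $\C$ consist of all attack graphs whose underlying graph is in $\mathcal U$. If $\mathcal U$ is nowhere dense, then $\C$ is link-free. Otherwise the hardness in Theorem~\ref{thm:main}(a) holds for $f$.
\end{enumerate}
\end{corollary}

Link-freeness is often easy to check. The graph $T[q]$ has at least $q^2$ entry nodes, so a bound on $s$ gives a link-free class. By Corollary~\ref{cor:fixed}(b), so does a bound on the tree width or on $h$. Thus all three restrictions of \cite{Guo22} fall under Theorem~\ref{thm:main}(b), as do planarity and the exclusion of any fixed minor. The graph $T[q]$ also has at least $q$ nodes of in-degree at least $q$. Hence, for any constant $c$, the attack graphs with at most $c$ nodes of in-degree above $c$ form a link-free class. For $c\ge2$, this class contains the $1$-subdivision of every graph, oriented towards the subdivision nodes.

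Links of unbounded length are needed in the theorem. If a blow-up of $T_p$ contains $T[2]$ for a link $T$ of length $p'$, then its gate graph contains a cycle of length $4p'$, so $p'\ge p$. Thus the blow-ups of $T_p$ generate a hard monotone class that excludes $T[2]$ for every shorter link $T$.

\section{Colouring-based {\sc LinkFPT}}\label{sec:alg}

We write the objective as a sum of terms that each depend on few blockable edges, and we join two blockable edges when they occur in the same term. A sparse graph of this kind permits dynamic programming. The terms must be chosen so that a dense graph yields a blow-up of a link.

First we prune $G$ to out-degree at most $\Delta=l(1+l+\dots+l^b)$, preserving $d_B$ for every feasible $B$. After this, the paths of length at most $l$ from any one node use at most $D=\Delta+\Delta^2+\dots+\Delta^l$ edges in total.

Cycles cause a difficulty. One entry node's route \emph{to} a blockable edge may cross another entry node's route \emph{from} that edge to $\DA$. The union of the two routes then bypasses the edge, so it cannot be part of a link. To avoid this, we guess a set $F\subseteq E_b$ that contains an optimal defence and no other edge shortly after it. We use the distances in $G-F$ as levels:
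\[
\lambda(z)=d_F(z),\qquad \mu(e)=\lambda(\head(e)).
\]
These levels take the place of the topological order used in the dynamic program of \cite{Guo22}.

\begin{definition}
An edge $e\in F$ is \emph{visible} from a node $v$ if $\mu(e)<\infty$ and $G$ has a path from $v$ to $\tail(e)$, with fewer than $l$ edges, on which every node $z$ satisfies $\lambda(z)>\mu(e)$. We call this path a \emph{witness}. It may use edges of $F$. Let $\Vis(v)$ be the set of edges visible from $v$. The \emph{interaction graph} $H_F$ has vertex set $F$, and two distinct members of $F$ are adjacent if they are visible from a common entry node.
\end{definition}

For $B\subseteq F$, we let each entry node ignore the blocked edges that are not visible from it:
\[
\Phi_F(B)=\frac1s\sum_{v\in S}f\big(d_{B\cap\Vis(v)}(v)\big).
\]
This never underestimates $\Phi(B)$. We will show that it is exact at the optimum when $F$ is guessed correctly. The guessing and the minimization use two known results.

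\begin{fact}[\cite{NSS}; see also \cite{Cygan}]\label{fact:universal}
Given a set of $N\ge2$ elements and an integer $k$, one can construct a family of $2^kk^{O(\log k)}\log N$ subsets, in time $2^kk^{O(\log k)}N\log N$, with the following property. For all disjoint sets $B,Y$ with $|B|+|Y|\le k$, some member contains $B$ and is disjoint from $Y$.
\end{fact}

\begin{fact}[\cite{Sparsity}; see also {\cite[Proposition~6, Lemma~8, Proposition~14]{DMR}}]\label{fact:colour}
There is an algorithm that, given an $N$-vertex graph and an integer $b$, colours the vertices so that any $b$ or fewer colour classes induce a graph of tree-depth at most $b$. In particular, they induce no path on $2^b$ vertices, even as a subgraph. On a nowhere dense class, for every fixed $b$ and $\delta>0$, the algorithm uses $O(N^\delta)$ colours and $O(N^{1+\delta})$ time.
\end{fact}

\begin{algo}[{\sc LinkFPT}]\leavevmode
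\begin{enumerate}
\item Prune $G$ to out-degree at most $\Delta$, as described in Appendix~\ref{app:correct}.
\item Build the family of Fact~\ref{fact:universal} on $E_b$ with $k=b+bD$. (If $|E_b|\le k$, take all subsets.)
\item For each member $F$, compute $H_F$ and colour it by Fact~\ref{fact:colour}.
\item For each such $F$ and each union $F'$ of at most $b$ colour classes, minimize $\Phi_F(B)$ over feasible $B\subseteq F'$, using the dynamic program of Appendix~\ref{app:time}. Record the minimizer and its value.
\item Return a recorded set of least value.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:correct}
{\sc LinkFPT} returns an optimal defence on every attack graph.
\end{proposition}

The running time rests on the following structural result, which is the main step of the paper.

\begin{proposition}\label{prop:structure}
For all $r\ge0$, $l\ge1$ and $q\ge3$ there is a $Q$ with the following property. Let $G$ be an attack graph of maximum out-degree less than $q$, and let $F\subseteq E_b$. If $H_F$ has the $r$-subdivision of $K_{Q,Q}$ as a subgraph, then $G$ contains $T[q]$ for some link $T$ with at most $3(r+2)(l+1)$ nodes.
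\end{proposition}

The size of the link does not depend on $q$. This is what makes the interaction graphs of a link-free class nowhere dense.

\begin{proposition}\label{prop:time}
On a link-free monotone class, {\sc LinkFPT} runs in time
\[
g(b,l,\varepsilon)\,(n^{1+\varepsilon}+m)
\]
for every $\varepsilon>0$, where $g$ depends only on the class.
\end{proposition}

\section{Conclusion}

We classified edge blocking on all monotone classes of attack graphs. The blow-ups of any one link make the cut objective $W[1]$-hard with respect to the budget, for a constant path length. If the class is link-free, the problem is solvable in almost linear time for fixed $b$ and $l$, whatever the success function.

Two questions remain open. For a fixed strictly decreasing $f$, our algorithm still applies, but we have not classified the classes that contain all blow-ups of an unbalanced link and of no balanced link. It would also be useful to bring the dependence on $b$ and $l$ down to a practical level on specific link-free classes.

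\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:hard} and Theorem~\ref{thm:main}(a)}

\begin{proof}
Every walk in $T[X]$ projects to a walk in $T$. Conversely, a walk in $T$ lifts uniquely from each copy of its first node. So $T[X]$ is acyclic, its paths have fewer than $l$ edges, and each entry node has exactly two paths to $\DA$. An entry node is cut off exactly when both blockable edges on these paths are blocked. The number of entry nodes cut off by $B$ is therefore the number $e(B)$ of edges induced by $B$ in the gate graph.

We reduce from Clique, which is $W[1]$-hard with respect to the clique size~\cite{Cygan}. Let $(\Gamma,k)$ be an instance with $k\ge4$ and at least one edge. Let $X$ be the incidence graph between the vertices and the edges of $\Gamma$. As $T$ is fixed, we can build $T[X]$ in polynomial time. Its gate graph is the $r$-subdivision of $\Gamma$, where $r=2p-1$. Set
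\[
\kappa=\binom k2,\qquad b=k+r\kappa .
\]
We claim that $\Gamma$ has a $k$-clique if and only if some feasible $B$ has $e(B)\ge(r+1)\kappa$.

A subdivided $k$-clique is such a set. Conversely, let $B$ be such a set. Let $a$ be the number of original vertices of $\Gamma$ in $B$. Let $c$ be the number of edges of $\Gamma$ whose whole path, including both ends, lies in $B$. Then
\begin{equation}\label{eq:budget}
c\le\binom a2,\qquad a+rc\le k+r\kappa .
\end{equation}
Each of these $c$ paths has one more edge than it has inner vertices. On any other path, fix a vertex outside $B$, and map each induced edge to its end nearer to that vertex. This map is injective, and its images are inner vertices in $B$. Summing over all paths gives $e(B)\le|B|-a+c$. Hence
\begin{equation}\label{eq:excess}
c-a\ge(r+1)\kappa-b=\kappa-k .
\end{equation}
If $a>k$, then \eqref{eq:excess} gives $c>\kappa$, contradicting \eqref{eq:budget}. If $a<k$, then $k\ge4$ gives
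\[
c-a\le\frac{a(a-3)}2<\frac{k(k-3)}2=\kappa-k,
\]
contradicting \eqref{eq:excess}. So $a=k$ and $c\ge\kappa$, and the $a$ original vertices form a clique.

It remains to read off $e(B)$ from the objective. For the cut objective, $s\Phi(B)=s-e(B)$. If all $2p$ paths have length $x$, then $s\Phi(B)=f(x)(s-e(B))$, and $f(x)>0$ for positive $f$. For $f(x)=\rho^x$, choose $\rho=1-1/(2ls)$. Each entry node that is not cut off then has success probability between $1-1/(2s)$ and $1$, so $\lceil s\Phi(B)\rceil=s-e(B)$. In each case, the optimal value determines the maximum of $e(B)$. This proves the proposition.

Finally, $T[X]$ is contained in $T[q]$ for large $q$. A monotone class with all blow-ups of $T$ thus includes every $T[X]$, and Theorem~\ref{thm:main}(a) follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:fixed}}

\begin{proof}
When we subdivide an edge of a link, we put the new nodes in the part that contains the tail of the edge. If the edge is blockable, only its first piece stays blockable. The result is a link. Its blow-ups arise from the old ones by subdividing every copy of that edge.

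(a) Suppose that $\C$ includes all blow-ups of $T$. Let $z_t$ be the node at which the two paths from $u_t$ first diverge. Their common initial part has no blockable edge, so any entry node that reaches $z_t$ has paths to $\DA$ through both $y_{t-1}$ and $y_t$. By (L1), that entry node is $u_t$. Thus each of the two edges leaving $z_t$ lies on only one of the $2p$ paths.

These edges are unblockable. Indeed, $z_t$ reaches $\tail(y_t)\notin Z\cup L$ and $\tail(y_{t-1})\notin Z\cup R$, so $z_t\in M$, and a blockable edge with its tail in $M$ lies on two of the paths. By subdividing the edges leaving $z_1,\dots,z_p$, we can give all $2p$ paths the same length. All blow-ups of this balanced link are in $\C$, and Proposition~\ref{prop:hard} applies.

(b) The class $\C$ is monotone. If $\mathcal U$ is not nowhere dense, then for some $r$ it includes the $r$-subdivision of every graph. Subdividing every edge of $T_1$ exactly $r$ times gives a balanced link all of whose blow-ups are in $\C$. Again Proposition~\ref{prop:hard} applies.

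Conversely, suppose that $\C$ includes all blow-ups of a link $T$. Consider the paths from each $u_t$ to the tails of $y_{t-1}$ and $y_t$. By (L2) and (L3), the path to $\tail(y_0)$ runs in $M$ and then in $L$, the path to $\tail(y_p)$ runs in $M$ and then in $R$, and all the others stay in $M$. So the underlying graph of $T$ has a path from $L$ to $R$ whose inner nodes, say $r$ of them, are in $M$. Its copies in $T[q]$ form the $r$-subdivision of $K_{q,q}$. For $q\ge t^2$, this has the $(2r+1)$-subdivision of $K_t$ as a subgraph. Hence $\mathcal U$ is not nowhere dense.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:correct}}\label{app:correct}

\begin{proof}
\textbf{Step 1: pruning.} Let $K=1+l+\dots+l^b$. For each node $v$ and each $0\le j\le l$, we build a set $W_j(v)$ of at most $K$ walks from $v$ to $\DA$, each with at most $j$ edges, such that:
\begin{quote}
$(*)$ if $B$ is feasible and $d_B(v)\le j$, then some walk in $W_j(v)$ avoids $B$.
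\end{quote}
The set $W_j(\DA)$ consists of the walk with no edges, and $W_0(v)$ is empty for $v\ne\DA$. For $j\ge1$ and $v\ne\DA$, a \emph{candidate} is an edge $v\to v'$ followed by a walk in $W_{j-1}(v')$. By induction, the set of all candidates satisfies $(*)$.

We select candidates with a search tree whose root is labelled $\emptyset$. At a label $B'$, we select one candidate that avoids $B'$, if there is one. If there is one and $|B'|<b$, we create a child $B'\cup\{e\}$ for every edge $e$ of that candidate. The tree has at most $K$ nodes. Let $W_j(v)$ be the set of selected candidates.

To check $(*)$, let $B$ be a feasible set avoided by some candidate, and take a largest label $B'\subseteq B$. A candidate was selected at $B'$. If it contained an edge $e\in B$, then $e\notin B'$ and $|B'|<b$, so $B'\cup\{e\}$ would be a larger label inside $B$. Thus the selected candidate avoids $B$.

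Keep only the edges of $G$ that are first edges of selected walks. Each node keeps at most $lK=\Delta$ outgoing edges. Every nonempty suffix of a selected walk is selected, so all selected walks survive. By $(*)$, pruning preserves $d_B(v)$ for every node $v$ and every feasible $B$. Hence an optimal defence of the pruned graph is optimal for the original graph. There are at most $K$ candidates per edge for each $j$, so pruning takes $O(n+m)$ time for fixed $b$ and $l$. From now on, $G$ is the pruned graph.

\medskip\noindent\textbf{Step 2: a correct guess.} Let $B$ be an optimal defence. Let $Y$ consist of the edges of $E_b\setminus B$ that lie on a path of length at most $l$ starting at the head of an edge of $B$. Then $|Y|\le bD$, so the algorithm tries a set $F\supseteq B$ disjoint from $Y$. For this $F$,
\begin{equation}\label{eq:guess}
\mu(e)=d_B(\head(e))\qquad\text{for all }e\in B.
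\end{equation}
This holds because a path of length at most $l$ from $\head(e)$ avoids $B$ if and only if it avoids $F$.

\medskip\noindent\textbf{Step 3: invisible edges do not matter.} Fix an entry node $v$, and put $B_v=B\cap\Vis(v)$. We show that $d_{B_v}(v)=d_B(v)$. Clearly $d_{B_v}(v)\le d_B(v)$, so we may assume $d_{B_v}(v)\le l$. Let $P$ be a shortest path from $v$ to $\DA$ in $G-B_v$. It suffices to show that $P$ avoids $B$.

Suppose not, and let $e$ be the last edge of $B$ on $P$. The part of $P$ after $e$ avoids $B$. By \eqref{eq:guess}, $\mu(e)$ is finite and this part has at least $\mu(e)$ edges. The part before $e$ has fewer than $l$ edges. Since $e\notin\Vis(v)$, it is not a witness, so it has a node $z$ with $\lambda(z)\le\mu(e)$.

The path $P$ uses at least $\mu(e)+1$ edges after $z$. But $G-F$ has a path of length $\lambda(z)$ from $z$ to $\DA$. Substituting this path gives a shorter walk that avoids $B_v$, a contradiction.

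Therefore $\Phi_F(B)=\Phi(B)$. The set $B$ meets at most $b$ colour classes, so some recorded value is at most $\Phi(B)$. On the other hand, $f$ is nonincreasing, so every recorded value is at least the true objective value of its recorded set. The returned set is therefore optimal.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:structure}}

We use the product Ramsey theorem~\cite{GRS} in the following form. For all $c$ and $q'$ there is a $Q$ such that, whenever the pairs $(\{i,i'\},\{j,j'\})$ of two-element subsets of $\{1,\dots,Q\}$ are coloured with $c$ colours, there are sets $I,J$ of size $q'$ for which all pairs with $i,i'\in I$ and $j,j'\in J$ have the same colour.

\begin{proof}
\textbf{Step 1: one small subgraph per subdivided edge.} We call $(i,j)\in\{1,\dots,Q\}^2$ the \emph{cell} in row $i$ and column $j$. The subdivision of $K_{Q,Q}$ gives each cell a path $x_0,\dots,x_{r+1}$ in $H_F$. Two cells have the same $x_0$ exactly when they are in the same row, and the same $x_{r+1}$ exactly when they are in the same column. The other $x_t$ belong to one cell only.

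For $1\le t\le r+1$, choose an entry node $v_t$ from which $x_{t-1}$ and $x_t$ are visible, and choose the two witnesses. We call $v_1,\dots,v_{r+1}$ the \emph{sources} of the cell. For each $x_t$, choose an \emph{exit path}, meaning a shortest path from $\head(x_t)$ to $\DA$ in $G-F$. Along it, $\lambda$ falls from $\mu(x_t)\le l$ to $0$ in steps of one.

Let $U_{ij}$ be the union of the edges $x_t$, the witnesses and the exit paths. It has at most $2(r+1)l+(r+2)(l+1)\le3(r+2)(l+1)$ nodes. Number them $1,2,\dots$, and write $\nu_{ij}(\alpha)$ for the node in \emph{position} $\alpha$. The \emph{type} of a cell records the numbered graph $U_{ij}$, the values of $\lambda$, and the positions of $\DA$, of each $v_t$, of each $x_t$ and of each chosen path. The number of possible types depends only on $r$ and $l$.

\medskip\noindent\textbf{Step 2: a regular array.} For $i<i'$ and $j<j'$, colour $(\{i,i'\},\{j,j'\})$ by the types of its four cells and by the list of all equalities between their numbered nodes. Choose $Q$ so that the Ramsey theorem gives sets of size $q+1$, and discard the largest element of each set. Renumber the remaining rows and columns from $1$ to $q$, in order.

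The discarded row and column complete any single cell, and any two cells in a common row or column, to a rectangle. So all $q^2$ cells have the same type. Moreover, the truth of $\nu_{ij}(\alpha)=\nu_{i'j'}(\beta)$ depends only on $\alpha$, $\beta$ and the signs of $i'-i$ and $j'-j$. Let $U$ be the common numbered graph.

Such an equality forces $\alpha=\beta$. Indeed, since $q\ge3$, there are cells $c_1,c_2,c_3$ such that $(c_1,c_2)$, $(c_1,c_3)$ and $(c_2,c_3)$ all have the given signs. Then
\[
\nu_{c_2}(\beta)=\nu_{c_1}(\alpha)=\nu_{c_3}(\beta)=\nu_{c_2}(\alpha).
\]

Now fix a position $\alpha$, and say that two cells \emph{agree} if they have the same node there. Suppose that two cells in different rows and different columns agree. After reversing the column order if necessary, $(1,1)$, $(1,2)$ and $(2,1)$ all agree with $(3,3)$. Then cells agree within every row and within every column, so all cells agree. Each position therefore belongs to exactly one of four parts:
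\begin{itemize}
\item $Z$: all cells agree;
\item $L$: two cells agree exactly when they are in the same row;
\item $R$: two cells agree exactly when they are in the same column;
\item $M$: no two different cells agree.
\end{itemize}

Clearly $\DA\in Z$. Suppose that an edge of $U$ leaves $Z\cup L$. Along one row, its copies have one tail and $q$ different heads, which contradicts the out-degree bound. By symmetry, no edge leaves $Z\cup R$. So $U$ satisfies (L2).

It follows that an edge with its tail in $Z\cup L$ is the same edge of $G$ throughout a row. Hence $\tail(x_t)\notin Z\cup L$ for $t\ge1$. Likewise $\tail(x_t)\notin Z\cup R$ for $t\le r$. Since $x_0$ is constant along rows and $x_{r+1}$ is constant along columns, we get
\begin{equation}\label{eq:tails}
\tail(x_0)\in L,\qquad\tail(x_{r+1})\in R,\qquad\tail(x_t)\in M\quad(1\le t\le r).
\end{equation}
It remains to find a link inside $U$.

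\medskip\noindent\textbf{Step 3: separating the approaches from the exits.} For $x\in\{x_0,\dots,x_{r+1}\}$, let $A(x)$ be the set of nodes from which $U$ has a path to $\tail(x)$, of any length, on which every node $z$ satisfies $\lambda(z)>\mu(x)$. Such a path lies entirely in $A(x)$.

A \emph{chain} is a sequence $y_0,\dots,y_p$ of members of $\{x_0,\dots,x_{r+1}\}$, with repetitions allowed, such that $y_0=x_0$, $y_p=x_{r+1}$, and each set $A(y_{t-1})\cap A(y_t)$ contains a source. The witnesses show that $x_0,\dots,x_{r+1}$ is a chain. Choose a chain with the least $p$ and, subject to that, with the least $\sum_t\mu(y_t)$. Its terms are distinct, since a repetition would let us shorten it.

We claim that the exit path of a term $y_a$ never meets the set $A(y_c)$ of a term $y_c$. Suppose that they meet at $z$. Then
\[
\mu(y_c)<\lambda(z)\le\mu(y_a),
\]
so $c\ne a$. There is a walk from $\tail(y_a)$ through $z$ to $\tail(y_c)$. By (L2) and \eqref{eq:tails}, this excludes $a=0$ and $a=p$.

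From any node of $A(y_a)$, we can walk inside $A(y_a)$ to $\tail(y_a)$, cross $y_a$, follow the exit path to $z$, and walk inside $A(y_c)$ to $\tail(y_c)$. Every node on the way has $\lambda>\mu(y_c)$. Thus $A(y_a)\subseteq A(y_c)$. Replacing $y_a$ by $y_c$ gives a chain of the same length with a smaller sum, a contradiction.

Let $A$ be the union of the sets $A(y_t)$, and let $O$ be the set of nodes on the exit paths of the $y_t$. By the claim, $A$ and $O$ are disjoint. Every $y_t$ goes from $A$ to $O$. For each node of $O$ other than $\DA$, keep one outgoing edge from one of these exit paths. The kept edges decrease $\lambda$, so they form a tree on $O$ directed towards $\DA$.

\medskip\noindent\textbf{Step 4: two paths per entry node.} Say that a node of $A$ \emph{reaches} a term $y$ if the induced graph $U[A]$ has a path from it to $\tail(y)$. Consider the sequences from $x_0$ to $x_{r+1}$, made of terms of our chain, in which every two consecutive terms are reached by a common source. The chain itself is one. Take a shortest such sequence and rename it $y_0,\dots,y_p$. Let $u_t$ be a source that reaches $y_{t-1}$ and $y_t$.

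The terms are distinct, and $u_t$ reaches no other term of the sequence, because otherwise we could shorten it. In particular, the $u_t$ are distinct. Each $u_t$ has paths to $\tail(y_t)\notin Z\cup L$ and to $\tail(y_{t-1})\notin Z\cup R$, so $u_t\in M$ by (L2).

In a breadth-first search tree of $U[A]$ rooted at $u_t$, let $P_t^-$ and $P_t^+$ be the paths to $\tail(y_{t-1})$ and $\tail(y_t)$. They share an initial segment, ending at a node $z_t$, and are otherwise disjoint.

Suppose that a node lies on one of the two paths of $u_t$ and on one of the two paths of $u_{t'}$, where $t<t'$. It reaches some term, and every term it reaches is reached by both $u_t$ and $u_{t'}$. So $t'=t+1$, and the node reaches only $y_t$. It therefore lies on $P_t^+$ and $P_{t+1}^-$, and on none of the other paths.

For each $t<p$, change $P_{t+1}^-$ so that it follows $P_t^+$ from its first node on $P_t^+$ onwards. The added nodes come after $z_t$ on $P_t^+$, so by the previous paragraph they lie on no third path. Now two different paths can meet in only two ways: $P_t^-$ and $P_t^+$ share an initial segment, or $P_t^+$ and $P_{t+1}^-$ share a final segment. The node $z_t$ lies only on the two paths of $u_t$.

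Extend $P_t^-$ by $y_{t-1}$ and $P_t^+$ by $y_t$, and continue both to $\DA$ in the tree on $O$. Let $T$ be the union of these $2p$ paths, with entry nodes $u_1,\dots,u_p$ and blockable edges $y_0,\dots,y_p$. In $T$, the nodes $z_t$ have out-degree two, $\DA$ has out-degree zero, and all other nodes have out-degree one. So the only walks from $u_t$ to $\DA$ are its two chosen paths. A cycle would create infinitely many such walks for some $t$, so $T$ is acyclic.

Each chosen path crosses from $A$ to $O$ once, so it has just one blockable edge. This proves (L1). With the partition inherited from $U$, (L2) holds as well. Property (L3) follows from \eqref{eq:tails} and $u_t\in M$. Thus $T$ is a link.

By Step~2, the copies of $T$ in the $q^2$ cells overlap exactly as in $T[q]$. Every copy of a $y_t$ is in $F\subseteq E_b$, and every copy of a $u_t$ is in $S$. Hence $G$ contains $T[q]$.
\end{proof}

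\subsection{Proof of Proposition~\ref{prop:time} and Theorem~\ref{thm:main}(b)}\label{app:time}

\begin{proof}
Let $\C$ be monotone and link-free. Fix $b$, $l$ and $\varepsilon$. Hidden constants may depend on these and on $\C$.

\medskip\noindent\textbf{Step 1: the interaction graphs are nowhere dense.} Let $\mathcal H$ be the class of all graphs $H_F$, where $G\in\C$ has out-degree at most $\Delta$ and $F\subseteq E_b$. Pruning keeps the input in $\C$, so every graph coloured by the algorithm is in $\mathcal H$.

Suppose that $\mathcal H$ is not nowhere dense. Then there is an $r$ such that, for every $Q$, some member has the $r$-subdivision of $K_{Q,Q}$ as a subgraph. By Proposition~\ref{prop:structure} and monotonicity, for every $q>\max(\Delta,2)$ there is a link $T$ with at most $3(r+2)(l+1)$ nodes and $T[q]\in\C$. There are finitely many such links up to isomorphism, so one of them occurs for infinitely many $q$. By monotonicity, all of its blow-ups are in $\C$. This contradicts link-freeness.

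\medskip\noindent\textbf{Step 2: the dynamic program.} Fix $F$. One breadth-first search computes $\lambda$. Each set $\Vis(v)$ has at most $D$ elements. We can compute it, and evaluate the term of $v$ for any of its subsets, in constant time by inspecting the paths of length at most $l$ from $v$. So $H_F$ has $O(n)$ vertices and edges, and is built in $O(n)$ time.

Let $F'$ be a union of at most $b$ colour classes, and take a depth-first search forest of $H_F[F']$. By Fact~\ref{fact:colour}, each path from a root to a leaf has fewer than $2^b$ vertices. Of any two adjacent vertices, one is an ancestor of the other. Hence the clique $\Vis(v)\cap F'$ lies on one path from a root to a leaf. Assign the entry node $v$ to the deepest vertex of this clique. If the clique is empty, the term of $v$ does not depend on $B\subseteq F'$, and we add it at the end.

A subproblem consists of a vertex $x$, a set $Y$ of proper ancestors of $x$, and a budget $j\le b$. Its value is the least total of the terms assigned to the subtree of $x$, given that $Y$ is the set of blocked proper ancestors and that at most $j$ members of the subtree are blocked.

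To solve a subproblem, we try leaving $x$ unblocked and, if $j\ge1$, blocking it. Either choice determines the terms assigned to $x$. The subtrees of the children of $x$ then interact only through the budget. We merge their tables one at a time, trying all splits of the budget, and we merge the trees of the forest in the same way. Each vertex has at most $2^{2^b}(b+1)$ subproblems. So a minimizer of $\Phi_F$ over feasible $B\subseteq F'$ is found in $O(n)$ time.

\medskip\noindent\textbf{Step 3: the total time.} Put $\delta=\varepsilon/(2b)$. Pruning takes $O(n+m)$ time. By Fact~\ref{fact:universal}, there are $O(\log n)$ sets $F$, and they are built in $O(n\log n)$ time. By Step~1 and Fact~\ref{fact:colour}, each colouring takes $O(n^{1+\delta})$ time and gives $O(n^{\delta b})$ sets $F'$. The total is
\[
O\big(m+n^{1+\varepsilon/2}\log n\big)=O(m+n^{1+\varepsilon}).
\]
Together with Proposition~\ref{prop:correct}, this proves Theorem~\ref{thm:main}(b).
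\end{proof}

\end{document}
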